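\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\usepackage[boxed,linesnumbered,noend,noline]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Bounded or Exponential: The Power of Online Choice\\ in Random Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In each round of an Achlioptas process, an online rule keeps one of $\ell$ random constraints on $n$ variables and tries to preserve satisfiability. We classify the reachable density (constraints per variable, for fixed $\ell$ and $n\to\infty$) for every constraint language of fixed arity over a domain of finite size $q$. Unless a constant assignment satisfies all constraints, exactly one of three things happens. The density is zero for all $\ell$; or it is positive but at most $4(q-1)$ for all $\ell\ge2$; or it grows exponentially in $\ell$. A finite combinatorial test decides which. The upper bounds hold for all adaptive, computationally unbounded rules, and $4(q-1)$ cannot be replaced by anything smaller than $q-1$. For example, NAE-$3$-SAT and $3$-colouring are exponential, while for $3$-XORSAT and $1$-in-$3$ SAT the optimal density tends to exactly $1$ as $\ell\to\infty$. We also show that two choices, made without looking at signs, strictly raise the threshold of random $k$-SAT for every $k\ge2$.

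\hfill MSC: 05C80, 68W27, 68Q87
\end{abstract}

\maketitle

\section{Introduction and results}

\subsection{Background and motivation}
A random graph on $n$ vertices acquires a giant component at about $n/2$ edges \cite{ER}. Achlioptas asked whether this moment can be postponed if each edge is selected online from two random candidates. Bohman and Frieze \cite{BF} showed that it can; see also \cite{BFW,SW}. The gain is limited, since no fixed number of choices postpones the giant beyond $(1+o(1))n$ edges.

Random $k$-SAT responds very differently. Without choice it has a sharp satisfiability threshold at a constant clause density, by \cite{CR,Goe} for $k=2$ and by \cite{Car} for all $k\ge3$. With $\ell$ choices, the rules of \cite{Per,DDHM,Cha}, which follow the first study \cite{SV}, reach densities exponential in $\ell$. Their analysis shortens every clause to two or three literals, a step that is special to disjunctions. Chatterjee \cite[Section 6]{Cha} asks what can be done for NAE-SAT, XORSAT and other constraint satisfaction problems (CSPs). He also points to the lack of upper bounds.

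Which problems, then, behave like $k$-SAT, which behave like the giant component, and is there anything in between? We answer this for all CSPs over finite domains. There is nothing in between.

\subsection{Achlioptas processes for random CSPs}
Fix a domain $D$ of size $q\ge2$ and an arity $k\ge2$. A \emph{language} $\Gamma$ is a nonempty set of nonempty relations $R\subseteq D^k$, with a probability distribution $\pi$ of full support. A \emph{constraint} consists of a relation $R\in\Gamma$ and a tuple $(v_1,\dots,v_k)$ of distinct variables from $[n]$. An assignment $\sigma\in D^n$ satisfies it if $(\sigma_{v_1},\dots,\sigma_{v_k})\in R$. A random constraint has $R\sim\pi$ and an independent uniform tuple, as in Molloy's model \cite{Mol}. We call $\Gamma$ \emph{trivial} if some constant tuple lies in all its relations. In that case every instance is satisfiable.

The process starts from the empty instance $F_0$.
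\begin{itemize}
\item In round $t$, we are shown $\ell$ independent random constraints, the \emph{candidates}.
\item A \emph{rule} adds exactly one of them to $F_{t-1}$ to form $F_t$. It may use $n$, the entire past, random bits and unlimited computation, but not future candidates.
\end{itemize}
Throughout, $\Gamma$ and $\ell$ are fixed as $n\to\infty$, and w.h.p.\ means with probability $1-o(1)$. Define
\begin{align*}
\alpha_\ell&=\sup\{\alpha\ge0:\text{ under some rule, $F_{\floor{\alpha n}}$ is satisfiable w.h.p.}\},\\
\alpha_\ell^+&=\inf\{\alpha\ge0:\text{ under every rule, $F_{\floor{\alpha n}}$ is unsatisfiable w.h.p.}\}.
\end{align*}
Both are nondecreasing in $\ell$, and $\alpha_\ell\le\alpha_\ell^+$. We bound $\alpha_\ell$ from below and $\alpha_\ell^+$ from above.

\subsection{Main results}
The classification compares the freedom that variables need with the freedom that a constraint leaves them. The first notion is a form of arc consistency. A \emph{list} is a subset of $D$.

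\begin{definition}[Tolerant family]
A family $\cL$ of lists is \emph{tolerant} if the empty list does not belong to the closure of $\cL$ under the operations
\begin{equation}\label{eq:prop}
(L_1,\dots,L_k)\longmapsto \proj_i\bigl(R\cap(L_1\times\dots\times L_k)\bigr),\qquad R\in\Gamma,\ i\in[k].
\end{equation}
The arguments $L_1,\dots,L_k$ need not be distinct.
\end{definition}

The second notion is a one-constraint version of whitening \cite{Par}.

\begin{definition}[Box]\label{def:box}
For a relation $R$ and a tuple $a\in R$, put
\[
D_i^0=\{a_i\},\qquad D_i^{t+1}=\{b_i:\ b\in R,\ b_j\in D_j^t\text{ for all }j\ne i\}.
\]
These sets increase with $t$ and are constant for $t\ge kq$. Their limits $B_i(R,a)$ are the \emph{sides} of the \emph{box} $\prod_iB_i(R,a)$.
\end{definition}

By construction,
\begin{equation}\label{eq:closed}
\text{no tuple $b\in R$ has $b_i\notin B_i(R,a)$ for exactly one index $i$.}
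\end{equation}

\begin{definition}[The three classes]
A language is \emph{degenerate} if $\{D\}$ is not tolerant. It is \emph{flexible} if $\{B_1(R,a),\dots,B_k(R,a)\}$ is tolerant for some $R\in\Gamma$ and $a\in R$. It is \emph{rigid} if it is neither degenerate nor flexible.
\end{definition}

The operations \eqref{eq:prop} are monotone, so a degenerate language is not flexible. Trivial languages are flexible. The class of $\Gamma$ is found by a finite computation and does not depend on $\pi$.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\Gamma$ be a language over a domain of size $q$.
\begin{enumerate}
\item[(i)] If $\Gamma$ is degenerate, then $\alpha_\ell^+=0$ for every $\ell$.
\item[(ii)] If $\Gamma$ is rigid, then $0<\alpha_\ell\le\alpha_\ell^+\le4(q-1)$ for every $\ell\ge2$.
\item[(iii)] If $\Gamma$ is flexible and not trivial, there are constants $c,C>0$ and $\kappa_2\ge\kappa_1>1$ such that
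\[
c\,\kappa_1^{\ell}\le\alpha_\ell\le\alpha_\ell^+\le C\kappa_2^{\ell}\qquad\text{for every }\ell\ge2.
\]
\end{enumerate}
For the lower bounds, both the rule and a satisfying assignment are computable in polynomial time.
\end{theorem}

The bound in (ii) does not involve $k$, $\pi$ or $\ell$. Thus if any rule with any fixed number of choices takes a Boolean problem beyond density $4$, then an efficient rule with $O(\log\alpha)$ choices takes it to any large density $\alpha$.

For many rigid problems we find the exact limit. Call a relation \emph{$r$-determined} if, in every ordering of its coordinates, at least $r$ coordinates are functions of the preceding ones. The \emph{locked} relations of \cite{ZM}, in which no two tuples differ in exactly one coordinate, are $1$-determined.

\begin{theorem}[Exact limits]\label{thm:limit}
Let $1\le r<k$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is not trivial and all its relations are $r$-determined, then $\alpha_\ell^+\le1/r$ for every $\ell$.
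\item[(b)] Suppose that $\proj_iR=D$ for all $R\in\Gamma$ and $i\in[k]$. Suppose also that deleting $r$ coordinates from some $R\in\Gamma$ gives a relation $R'$ with a tuple whose box is $D^{k-r}$. Then $\lim_{\ell\to\infty}\alpha_\ell\ge1/r$.
\item[(c)] For every $q\ge2$ there is a rigid language of arity two with $\lim_{\ell\to\infty}\alpha_\ell\ge q-1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ex}
As $\ell\to\infty$, both $\alpha_\ell$ and $\alpha_\ell^+$ behave as in Table~\ref{tab}.
\end{corollary}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{10.4cm}|c|c|}
\hline
\textbf{Problem}&\textbf{Class}&\textbf{Density}\\\hline
$k$-SAT ($k\ge2$); NAE-$k$-SAT and hypergraph $2$-colouring ($k\ge3$)&flexible&$e^{\Theta(\ell)}$\\\hline
$H$-colouring for a loopless non-bipartite graph $H$, including $q$-colouring for $q\ge3$&flexible&$e^{\Theta(\ell)}$\\\hline
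$k$-XORSAT ($k\ge2$); graph $2$-colouring&rigid&$\to1$\\\hline
Exactly $j$-in-$k$ SAT ($0<j<k$), with or without random signs&rigid&$\to1$\\\hline
All cosets of a linear code of length $k$ and codimension $r$, $1\le r<k$, with no identically zero coordinate&rigid&$\to1/r$\\\hline
\end{tabular}
\medskip
\caption{The optimal online density for some standard problems.}\label{tab}
\end{table}

The barrier comes from choosing online. If all candidates are known in advance, $3$-XORSAT can be kept satisfiable at every density below $(2^\ell-1)/2$; see Remark~\ref{rem:off}.

\subsection{A sign-blind rule with two choices}
Call a rule \emph{blind} if it looks only at the variables of the constraints and never at their relations. A blind rule for $k$-SAT cannot favour any assignment, since its decisions are unchanged when any set of variables is negated.

\begin{theorem}\label{thm:two}
For every language and every $\alpha>0$, there are $\gamma>0$ and a blind rule with two choices such that
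\[
\pr\bigl[F_{\floor{(\alpha+\gamma)n}}\text{ is satisfiable}\bigr]\ \ge\ \pr\bigl[F'_{\floor{(\alpha-\gamma)n}}\text{ is satisfiable}\bigr]-o(1),
\]
where $F'_m$ consists of $m$ independent random constraints. Hence $\alpha_2>\alpha_1$ whenever $0<\alpha_1<\infty$. In particular, two blind choices strictly raise the threshold of random $k$-SAT for every $k\ge2$.
\end{theorem}

\subsection{Comparison with prior works}
Four papers are closest to ours. All of them concern $k$-SAT.

First, Sinclair and Vilenchik \cite{SV} delayed the $2$-SAT threshold with two choices and studied the offline variant.

Second, Perkins \cite{Per} delayed the threshold for every $k$ with at most five choices. His Question~3 asks whether a rule that is symmetric with respect to assignments can shift it.

Third, Dani, D\'iaz, Hayes and Moore \cite{DDHM} showed that three choices suffice for all $k$, and two for $k\le25$. They asked whether two always suffice.

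Fourth, Chatterjee \cite{Cha} gave a rule that is invariant under negating all variables at once. It applies for $k\ge4$ and is shown to beat the threshold with three to five choices.

Theorem~\ref{thm:two} answers the questions of \cite{Per} and \cite{DDHM} together, although its gain $\gamma$ is small. For $k$-SAT itself, exponential growth in $\ell$ already follows from \cite{Per,DDHM}, with a better base than our general argument gives. Our main contribution is the classification, and within it the upper bound that holds for every rule and does not depend on $\ell$. We know of no earlier bound of this kind for $k$-XORSAT or $1$-in-$k$ SAT with $k\ge3$.

Several tools are borrowed. Lemma~\ref{lem:typ} is a first moment entropy inequality of the kind used by Bowen \cite{Bow} and by Backhausz and Szegedy \cite{BS}. Lemma~\ref{lem:law} uses the pinning argument of Montanari \cite{Mon} and of Raghavendra and Tan \cite{RT}. The enlargement of a set in Lemma~\ref{lem:repair} is in the spirit of {\L}uczak \cite{Luc}. The rule in Theorem~\ref{thm:two} is the isolated-edge rule that originates in \cite{BF}, used for a short time.

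\subsection{Organization}
Section~\ref{sec:frame} sets up certificates for satisfiability and for unsatisfiability. Sections~\ref{sec:props} and \ref{sec:lems} prove the propositions and lemmas stated there. Section~\ref{sec:main} deduces the main results, and Section~\ref{sec:open} lists open problems.

\section{Semi-random model -- Certificate framework}\label{sec:frame}

The words \emph{connected}, \emph{tree} and \emph{cycle} refer to the bipartite incidence graph of an instance. The length of a path or cycle is the number of constraints on it. A connected instance with $s$ constraints has at most $(k-1)s+1$ variables, with equality exactly for trees. Logarithms are natural, and $(n)_k=n(n-1)\cdots(n-k+1)$.

\subsection{Certifying satisfiability}
Fix a \emph{base assignment} $\sigma^0$, and give each variable $v$ a list $L_v$ from one tolerant family.

\begin{definition}[Repairable set]
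A set of constraints is \emph{$h$-repairable} if $\sigma^0$ satisfies it and the following holds. For every tree $T$ in the set, every variable $v$ of $T$ and every $b\in L_v$, some solution of $T$ gives $v$ the value $b$ and agrees with $\sigma^0$ at all variables whose distance from $v$ in $T$ exceeds $h$.
\end{definition}

\begin{lemma}\label{lem:repair}
Let the constraints of an instance $F$ be labelled good or bad, and suppose that the good ones are $h$-repairable. Suppose that every connected subinstance in which at least a fraction $1/(2h+4)$ of the constraints are bad is a tree. Then $F$ is satisfiable, and for fixed $h$ a solution can be found in polynomial time.
\end{lemma}

Before round $t$, our rule specifies a set $\cG_t$ of constraints, which may depend on the past. The constraint selected in that round is \emph{good} if it lies in $\cG_t$, and \emph{bad} otherwise. A candidate is \emph{admissible} if adding it creates no cycle of length at most $s_0=\floor{\log\log n}$.

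\begin{algorithm}[h]
\For{each round $t$}{
\uIf{some admissible candidate lies in $\cG_t$}{select the first such candidate\;}
\uElseIf{some candidate is admissible}{select the first such candidate\;}
\Else{select the first candidate\;}
}
\caption{The \textbf{REPAIRABLE-FIRST} rule.}\label{alg}
\end{algorithm}

\begin{proposition}\label{prop:lower}
Fix $\ell\ge2$, $\alpha>0$, $p\in[0,1]$ and an integer $h\ge0$. Suppose that, for every history and every $t\le\alpha n$, a random constraint lies in $\cG_t$ with probability at least $p$, and the good constraints of $F_t$ are $h$-repairable. If
\begin{equation}\label{eq:cond}
16k^2\ell\alpha\,(1-p/2)^{(\ell-1)/(2h+4)}\le1,
\end{equation}
then under Algorithm~\ref{alg} the instance $F_{\floor{\alpha n}}$ satisfies the hypotheses of Lemma~\ref{lem:repair} w.h.p.
\end{proposition}

\subsection{Certifying unsatisfiability}
The upper bound has three steps. First, an instance that can survive $\varepsilon n$ more rounds has a random solution in which no large set of variables is confined to non-tolerant lists. Second, for a rigid language this forces almost every constraint to correlate its variables. Third, the total correlation cannot exceed the total entropy of the variables. The difficulty is that a constraint may involve only very unlikely values and so cost very little. We deal with this by making the comparison at every scale of probability.

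We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy, and use their standard properties \cite{CT}. The \emph{total correlation} of a random tuple $X=(X_1,\dots,X_k)$ is
\[
\TC(X)=\sum_iH(X_i)-H(X)=\sum_iI(X_i;X_1,\dots,X_{i-1}).
\]
It is the minimum of $\KL(\mathrm{law}(X)\,\|\,Q)$ over product measures $Q$, attained at the product of the marginals. Applying a function to each coordinate cannot increase it. For $X=(X_v)_{v\in[n]}$ and a tuple or constraint $g$ on $(v_1,\dots,v_k)$, we write $X_g=(X_{v_1},\dots,X_{v_k})$.

\begin{definition}[Typical sequence]
Let $G$ be a sequence of $M$ tuples of $k$ distinct variables. For a map $X$ on $[n]$, let $\nu_X$ be the empirical law of $(X_v)_{v\in[n]}$, and let $\nu_{X,G}$ be that of $(X_g)_{g\in G}$. We call $G$ \emph{typical} if every map $X$ with at most $\log n$ values satisfies
\begin{equation}\label{eq:typ}
M\cdot\KL(\nu_{X,G}\,\|\,\nu_X^{\otimes k})\le nH(\nu_X)+\sqrt n.
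\end{equation}
\end{definition}

\begin{lemma}\label{lem:typ}
A sequence of $M=O(n)$ independent uniform tuples is typical w.h.p. If $G$ is typical, $n\ge8$ and $0<x<1$, then for each $i$, a set of at most $xn$ variables contains the $i$-th variable of at most $(M+2n)/\log(1/x)$ tuples of $G$.
\end{lemma}

\begin{proof}
Fix the two empirical laws $\nu,\nu'$. At most $e^{nH(\nu)}$ maps have $\nu_X=\nu$. For each of them, the method of types gives
\[
\pr[\nu_{X,G}=\nu']\le\bigl(n^k/(n)_k\bigr)^Me^{-M\,\KL(\nu'\|\nu^{\otimes k})},
\]
and the first factor is $O(1)$. There are $\exp(O(\log^{k+1}n))$ pairs $(\nu,\nu')$, and each pair that violates \eqref{eq:typ} occurs with probability $O(e^{-\sqrt n})$. This proves the first claim.

For the second, let $X$ be the indicator of the set. If the set contains the $i$-th variable of $\theta M$ tuples, the relative entropy in \eqref{eq:typ} is at least $\theta\log(1/x)-\log2$. Hence $\theta M\log(1/x)\le(M+n)\log2+\sqrt n$.
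\end{proof}

A sequence of random assignments $\sigma\in D^n$ is \emph{decorrelated} if $n^{-2}\sum_{u,v}I(\sigma_u;\sigma_v)\to0$. In the next statement $G$ is deterministic, and the law of $\sigma$ may depend on it in any way.

\begin{proposition}[Entropy budget]\label{prop:budget}
Along a sequence $n\to\infty$, let $G$ be typical with $M=\Theta(n)$ tuples, and let $\sigma$ be decorrelated. Then, uniformly over all choices of maps $f_v:D\to D$, the variables $Z_v=f_v(\sigma_v)$ satisfy
\[
\sum_{g\in G}\TC(Z_g)\le\sum_{v}H(Z_v)+o(n).
\]
\end{proposition}

The following lemma is the only place where we use that the rule is online.

\begin{lemma}[Surviving instances are not frozen]\label{lem:law}
Let $0<\alpha'<\alpha_\ell^+$. Along some sequence $n\to\infty$ there are a fixed history of $\floor{\alpha'n}$ rounds, producing an instance $F$, and a random solution $\sigma$ of $F$ with these properties.
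\begin{enumerate}
\item[(a)] The tuples of the $\ell\floor{\alpha'n}$ candidates form a typical sequence.
\item[(b)] $\sigma$ is decorrelated.
\item[(c)] For every $\beta>0$ there is $\eta>0$ such that the following holds for large $n$. If $j\le k$, the family $\{L_1,\dots,L_j\}$ is not tolerant, and $A_1,\dots,A_j\subseteq[n]$ each have size at least $\beta n$, then
\[
\sum_{i\le j}\sum_{v\in A_i}\pr[\sigma_v\notin L_i]\ge\eta n.
\]
\end{enumerate}
\end{lemma}

We now introduce scales. Let $Y$ be a $D$-valued random variable, and fix a most likely value of $Y$. For $s\in(0,1]$, let $Y^{(s)}$ be obtained from $Y$ by replacing every value of probability greater than $s$ with this most likely value. Thus $Y^{(1)}=Y$. Put
\[
\varphi(s)=s\log(e/s),\qquad\varphi(0)=0.
\]
This is an increasing bijection of $[0,1]$ that dominates the binary entropy function. Since $Y^{(s)}$ is determined by the indicators of the retained values other than the most likely one,
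\begin{equation}\label{eq:coarse}
H(Y^{(s)})\le\sum_b\varphi(\pr[Y=b])\,\mathbf 1\{\pr[Y=b]\le s\},
\end{equation}
where $b$ ranges over the $q-1$ values other than the most likely one.

For a random tuple $X$ with values in a relation $R$, define its \emph{exit mass} by
\[
\lambda(X)=\min_{a:\ \pr[X=a]>0}\ \sum_i\pr[X_i\notin B_i(R,a)].
\]
Its \emph{scale} is $s(X)=\lambda(X)/2$ if $\lambda(X)\le1/2$, and $s(X)=1$ otherwise.

\begin{lemma}[Cost of one constraint]\label{lem:cost}
For every such $X$ and every $s\in(0,1]$ with $s\ge s(X)$,
\[
\TC\bigl(X_1^{(s)},\dots,X_k^{(s)}\bigr)\ge\tfrac14\,\varphi(s(X)).
\]
\end{lemma}

The last lemma turns inequalities at all scales into a count.

\begin{lemma}\label{lem:count}
Let $x_1,\dots,x_m,y_1,\dots,y_J\ge0$ and $C,\Delta\ge0$. Suppose that for all $u>0$,
\[
\sum_{i:\,x_i\le u}x_i\le C\sum_{j:\,y_j\le u}y_j+\Delta.
\]
Then $|\{i:x_i\ge\xi\}|\le CJ+\Delta/\xi$ for every $\xi>0$.
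\end{lemma}

\begin{proof}
Integrating against $u^{-2}\,du$ over $[\xi,\infty)$ gives
\[
\sum_i\frac{x_i}{\max(x_i,\xi)}\le C\sum_j\frac{y_j}{\max(y_j,\xi)}+\frac\Delta\xi.\qedhere
\]
\end{proof}

\section{Proofs of Propositions \ref{prop:lower} and \ref{prop:budget}}\label{sec:props}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For the analysis, stop the process if some variable lies in more than $\log n$ constraints or if no candidate is admissible. W.h.p.\ the first event does not happen in $\alpha n$ rounds, even if we count all candidates. While degrees are at most $\log n$, there are $n^{o(1)}$ variables within distance $s_0$ of any given one. So a candidate is inadmissible with probability at most $n^{-1+o(1)}$. As $\ell\ge2$, w.h.p.\ we never stop.

Put $\delta=(1-p/2)^{\ell-1}$, and condition on the past of a round of the stopped process. A prescribed tuple of variables is selected with probability at most $\ell/(n)_k$. It is selected as a bad constraint with probability at most $\ell\delta/(n)_k$ for large $n$. Indeed, one candidate must have this tuple, and none of the others can be both admissible and in $\cG_t$.

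Consider a connected subinstance with $s$ constraints that is not a tree. Necessarily $s>s_0$. Its constraints can be placed at the nodes of a rooted plane tree so that each shares a variable with its parent. There are at most $4^s$ plane trees, and at most $k^{2s}$ ways to specify the positions of the shared variables. These $s-1$ identifications divide the $ks$ positions into $(k-1)s+1$ classes. Since the subinstance is not a tree, two classes carry the same variable. There are at most $(ks)^2$ choices for these classes, and then at most $n^{(k-1)s}$ choices for the variables. Finally, there are at most $(\alpha n)^s$ choices of distinct rounds and $2^s$ choices of which constraints are bad.

By successive conditioning, the expected number of such subinstances with at least a fraction $1/(2h+4)$ of bad constraints is at most
\[
\sum_{s>s_0}(ks)^2\Bigl(8k^2\ell\alpha\,\delta^{1/(2h+4)}\,\frac{n^k}{(n)_k}\Bigr)^s\le\sum_{s>s_0}(ks)^2(2/3)^s=o(1),
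\]
where we used \eqref{eq:cond}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
We apply typicality to many independent copies of $Z$ at once. We need one fact about mixtures. If $P$ is the average of $P_1^{\otimes d},\dots,P_m^{\otimes d}$, where the $P_j$ are laws on a set of size at most $N$, then
\begin{equation}\label{eq:mix}
0\le H(P)-\frac dm\sum_jH(P_j)\le N\log(d+1).
\end{equation}
Indeed, the middle term is the mutual information between the uniform index $j$ and the sample. The empirical law of the sample is a sufficient statistic for $j$, and it takes at most $(d+1)^N$ values.

Suppose the proposition fails. Then for some $\delta>0$ and some maps $f_v$, along a subsequence,
\begin{equation}\label{eq:fail}
\sum_g\TC(Z_g)\ge\sum_vH(Z_v)+\delta n.
\end{equation}
Fix $d$ so large that $(M+n)q^k\log(d+1)/d\le\delta n/2$. Let $Z^1,\dots,Z^d$ be independent copies of $Z$, and put $X_v=(Z_v^1,\dots,Z_v^d)$. Write $\bar\nu=\ex\nu_X$ and $\bar\nu'=\ex\nu_{X,G}$. Passing to a subsequence, assume that $M/n\to\mu>0$, $\bar\nu\to\nu$ and $\bar\nu'\to\nu'$.

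We have $I(X_u;X_v)\le d\,I(\sigma_u;\sigma_v)$. By Pinsker's inequality and decorrelation, each coordinate of $\nu_X$ has variance $o(1)$. Hence $\ex[\nu_X^{\otimes k}]\to\nu^{\otimes k}$.

For large $n$, inequality \eqref{eq:typ} holds for every outcome of $X$. Take expectations, and use the joint convexity of $\KL$ and the concavity of $H$. Then let $n\to\infty$ and use the lower semicontinuity of $\KL$. We obtain
\[
\mu\,\TC(\nu')\le\mu\,\KL(\nu'\,\|\,\nu^{\otimes k})\le H(\nu).
\]
By continuity of entropy, $M\,\TC(\bar\nu')\le nH(\bar\nu)+o(n)$.

Now $\bar\nu$, $\bar\nu'$ and the $k$ marginals of $\bar\nu'$ are all mixtures as in \eqref{eq:mix}. Therefore
\begin{align*}
M\,\TC(\bar\nu')&\ge d\sum_g\TC(Z_g)-Mq^k\log(d+1),\\
nH(\bar\nu)&\le d\sum_vH(Z_v)+nq^k\log(d+1).
\end{align*}
Dividing by $d$ gives $\sum_g\TC(Z_g)\le\sum_vH(Z_v)+\delta n/2+o(n)$, which contradicts \eqref{eq:fail}.
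\end{proof}

\section{Proofs of Lemmas \ref{lem:repair}, \ref{lem:law} and \ref{lem:cost}}\label{sec:lems}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
First, every tree has a solution within the lists. To see this, take a constraint that shares at most one variable $v$ with the others. Replace $L_v$ by the corresponding projection \eqref{eq:prop}, delete the constraint, and use induction. Tolerance ensures that no list becomes empty.

Put $w=2h+4$, and let $K$ initially be the set of bad constraints. As long as some connected set of at most $w-1$ constraints outside $K$ meets two or more components of $K$, add it to $K$. A component with $b$ bad constraints then has at most $wb-(w-1)$ constraints: this holds initially, and each merger preserves it. By hypothesis,
\begin{equation}\label{eq:tree}
\text{a component of $K$ with up to $w-1$ further constraints is a tree whenever it is connected.}
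\end{equation}
Let $V$ be the set of variables of $K$. If $V$ is empty, then $\sigma^0$ is a solution.

Otherwise, define the \emph{level} of a constraint outside $K$ as the least distance in $F$ from one of its variables to $V$. Attach to $K$ the constraints of level at most $h$, one at a time, in order of level. Each new constraint $e$ contains a variable that is already present. We claim that it contains only one.

Suppose it contains two. Each is joined to $V$ by a chain of at most $h+1$ previously attached constraints. Together with $e$, these chains form a connected set $E$ of at most $2h+3=w-1$ constraints outside $K$. By the construction of $K$, the set $E$ meets exactly one component $C$ of $K$. But then $C\cup E$ contains a cycle through $e$, contrary to \eqref{eq:tree}.

Thus the attached constraints form disjoint trees $T_v$ of good constraints, where $T_v$ meets $V$ only in $v$. Solve $K$ within the lists. Extend this solution to each $T_v$ by repairability, and use $\sigma^0$ elsewhere. Every remaining constraint is good, and all its variables are at distance greater than $h$ from $V$. They keep their base values, so the constraint is satisfied. The construction of $K$ takes polynomial time, and the tree problems are solved by dynamic programming.
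\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Choose $\alpha\in(\alpha',\alpha_\ell^+)$. There are a rule and a constant $c_0>0$ such that the event $S$ that $F_{\floor{\alpha n}}$ is satisfiable has probability at least $c_0$ along a sequence of $n$. By fixing its random bits we may assume that the rule is deterministic. By Lemma~\ref{lem:typ}, some history of $\floor{\alpha'n}$ rounds satisfies (a) and gives $S$ conditional probability at least $c_0/2$. Fix this history. All probabilities below refer to the later rounds.

\emph{Step 1: the random solution.} Conditionally on $S$, let $\tau$ be the lexicographically first solution of $F_{\floor{\alpha n}}$. It is also a solution of $F$. Put $N=\lceil\sqrt n\rceil$. For any variables $u,u_1,\dots,u_N$, the chain rule gives
\[
\sum_{j=1}^{N}I(\tau_u;\tau_{u_j}\mid\tau_{u_1},\dots,\tau_{u_{j-1}})\le\log q.
\]
Averaging over these variables, we find a set $U$ with $|U|<N$ and
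\[
n^{-2}\sum_{u,v}I(\tau_u;\tau_v\mid\tau_U)\le\frac{\log q}{N}.
\]
By Markov's inequality, the values $x$ with $n^{-2}\sum_{u,v}I(\tau_u;\tau_v\mid\tau_U=x)\le2(\log q)/N$ have total probability at least $1/2$ given $S$. One of them has probability at least $q^{-N}/2$. For this $x$, let $\sigma$ have the law of $\tau$ given $E=S\cap\{\tau_U=x\}$. Then (b) holds, and $\pr[E]\ge e^{-o(n)}$.

\emph{Step 2: the later rounds.} Fix lists and sets as in (c). For an assignment $\omega$, put
\[
\mathrm{err}(\omega)=\sum_{i\le j}|\{v\in A_i:\omega_v\notin L_i\}|.
\]
We claim that, with probability at least $1-e^{-cn}$, every solution $\omega$ of $F_{\floor{\alpha n}}$ has $\mathrm{err}(\omega)\ge2\eta n$. Here $c,\eta>0$ depend only on $\Gamma,\ell,\beta$ and $\alpha-\alpha'$. Since $\pr[E]\ge e^{-o(n)}$, the claim gives $\ex\,\mathrm{err}(\sigma)\ge\eta n$ for large $n$, which is (c).

Extend $L_1,\dots,L_j$ to a sequence $L_1,\dots,L_z$ with $L_z=\emptyset$, in which each new list arises from earlier ones by \eqref{eq:prop}. Its length is bounded in terms of $k$ and $q$. Divide the later rounds into stages of linear length, one for each new list. For each $m\le z$ we construct a set $A_m$ of size at least $\beta_mn$, with $\beta_m>0$ constant, such that every solution $\omega$ of $F_{\floor{\alpha n}}$ satisfies
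\begin{equation}\label{eq:err}
|\{v\in A_m:\omega_v\notin L_m\}|\le k^m\,\mathrm{err}(\omega).
\end{equation}
For $m\le j$ the given sets will do.

Now let $L_m=\proj_i(R\cap(L_{m_1}\times\dots\times L_{m_k}))$ with $m_1,\dots,m_k<m$, and put $\beta'=\min_t\beta_{m_t}$. Call a round of the stage for $L_m$ a \emph{hit} if every one of its $\ell$ candidates
\begin{itemize}
\item has relation $R$,
\item has its $t$-th variable in $A_{m_t}$ for all $t$, and
\item is disjoint from the constraints selected in earlier hits of this stage.
\end{itemize}
Until there have been $\beta'n/(4k)$ hits, each round is a hit with conditional probability at least $(\pi(R)(\beta'/2)^k)^\ell$. By Chernoff's bound there are at least $\beta_mn$ hits with probability $1-e^{-\Omega(n)}$, for a suitable $\beta_m>0$.

Let $A_m$ consist of the $i$-th variables of the constraints selected in hits. If a solution gives such a variable a value outside $L_m$, then for some $t$ it gives the $t$-th variable of that constraint a value outside $L_{m_t}$. These constraints are disjoint, so \eqref{eq:err} follows by induction. For $m=z$ it gives $\mathrm{err}(\omega)\ge\beta_zn/k^z$, which proves the claim.
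\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Write $\lambda=\lambda(X)$. We may assume that $\lambda>0$.

\emph{Case 1: $\lambda\le1/2$.} Let $a$ attain the minimum defining $\lambda$. Put $Y_i=\mathbf 1\{X_i\notin B_i(R,a)\}$ and $W=\sum_iY_i$. Then $\ex W=\lambda$, and $W\ne1$ by \eqref{eq:closed}. Thus $2Y_i\le W$, and $\pr[Y_i=1]\le\lambda/2\le s$. So no value outside $B_i(R,a)$ is merged with another value in $X_i^{(s)}$, and $Y_i$ is a function of $X_i^{(s)}$. It therefore suffices to bound $\TC(Y)$.

Let $W'$ be a sum of independent indicators with the same means as the $Y_i$. The variational formula for relative entropy gives
\[
\TC(Y)\ge\ex\log\bigl(\lambda^{-W/2}\bigr)-\log\ex\bigl[\lambda^{-W'/2}\,\mathbf 1\{W'\ne1\}\bigr].
\]
We have $\pr[W'=0]\le e^{-\lambda}$ and $\pr[W'=j]\le\lambda^j/j!$. So the last expectation is at most
\[
e^{-\lambda}+\sum_{j\ge2}\frac{\lambda^{j/2}}{j!}\le1-\lambda+\frac{\lambda^2}2+(e-2)\lambda\le1.
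\]
With $x=s(X)=\lambda/2\le1/4$, we obtain $\TC(Y)\ge x\log(1/(2x))$. This is at least $\varphi(x)/4$, because $3\log(1/x)\ge6\log2>1+4\log2$.

\emph{Case 2: $\lambda>1/2$.} Now $s=1$. Let $P\subseteq R$ be the support of $X$, let $p_i$ be the law of $X_i$, and put $Q=p_1\otimes\dots\otimes p_k$. By Jensen's inequality, $\TC(X)\ge-\log Q(P)$. Since $\log(4/3)>1/4$, it is enough to show that $Q(P)\le3/4$. We do this by moving the mass of $P$ to its complement.

For $a\in P$ put $\Lambda(a)=\sum_ip_i(D\setminus B_i(R,a))$, which exceeds $1/2$. Write $a^{i\to b}$ for $a$ with its $i$-th entry replaced by $b$. For each $i$ and each $b\notin B_i(R,a)$, send mass $Q(a)p_i(b)/\Lambda(a)$ from $a$ to $a^{i\to b}$. The tuple $a$ sends $Q(a)$ in total. By \eqref{eq:closed}, every recipient lies outside $R$.

Fix $y\notin R$. Let $J$ be the set of pairs $(i,c)$ such that $y^{i\to c}\in P$ and $y_i\notin B_i(R,y^{i\to c})$. The mass received by $y$ is
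\begin{equation}\label{eq:recv}
Q(y)\sum_{(i,c)\in J}\frac{p_i(c)}{\Lambda(y^{i\to c})}.
\end{equation}
Put $\Sigma=\sum_{(i,c)\in J}p_i(c)$. Take $(i,c),(i',c')\in J$ with $i'\ne i$, and let $a=y^{i\to c}$. The tuple $y^{i'\to c'}\in R$ agrees with $a$ outside $\{i,i'\}$, and its $i$-th entry is outside $B_i(R,a)$. By \eqref{eq:closed}, $c'\notin B_{i'}(R,a)$.

The pairs in $J$ with first entry $i$ contribute at most $1$ to $\Sigma$. Hence
\[
\Lambda(a)\ge\max\{\Sigma-1,\,1/2\}\ge\Sigma/3.
\]
So \eqref{eq:recv} is at most $3Q(y)$. Summing over $y$ gives $Q(P)\le3(1-Q(P))$, as required.
\end{proof}

\section{Proofs of main results}\label{sec:main}

\subsection{The trichotomy}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If $\alpha_\ell^+>0$, apply Lemma~\ref{lem:law}(c) with $j=1$, $L_1=D$ and $A_1=[n]$. The sum there is zero, a contradiction.

(ii) For the lower bound, use Proposition~\ref{prop:lower} with all lists equal to $D$, with $\cG_t=\emptyset$ and with $p=0$. It gives $\alpha_2\ge1/(32k^2)$.

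For the upper bound, suppose that $4(q-1)<\alpha'<\alpha_\ell^+$. Take $F$ and $\sigma$ from Lemma~\ref{lem:law}. For a constraint $e$ of $F$, let $x_e=\varphi(s(\sigma_e))$. Let $y_1,\dots,y_{(q-1)n}$ be the numbers $\varphi(\pr[\sigma_v=b])$, where for each $v$ we omit the chosen most likely value $b$.

Given $u>0$, apply Proposition~\ref{prop:budget} to $Z_v=\sigma_v^{(s)}$ with $s=\varphi^{-1}(\min\{u,1\})$. Discard the nonnegative terms belonging to rejected candidates. Lemma~\ref{lem:cost} and \eqref{eq:coarse} then give, uniformly in $u$,
\[
\sum_{e:\,x_e\le u}x_e\le4\sum_{j:\,y_j\le u}y_j+o(n).
\]
Fix $\xi\in(0,1/4)$. By Lemma~\ref{lem:count}, at most $4(q-1)n+o(n)$ constraints have scale at least $\xi$. All the others have exit mass below $2\xi$.

By the pigeonhole principle, at least $\gamma n$ of these other constraints share their relation $R$ and a tuple $a$ that attains their exit mass. Here $\gamma>0$ does not depend on $\xi$. Let $A_i$ be the set of their $i$-th variables. By Lemma~\ref{lem:typ}, $|A_i|\ge\beta n$ for some $\beta>0$ that is also independent of $\xi$. Summing the exit masses gives
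\[
\sum_{i\le k}\sum_{v\in A_i}\pr[\sigma_v\notin B_i(R,a)]\le2\xi\alpha'n.
\]
Since $\Gamma$ is not flexible, the sides $B_i(R,a)$ do not form a tolerant family. By Lemma~\ref{lem:law}(c), the left-hand side is at least $\eta n$, with $\eta$ independent of $\xi$. For small $\xi$ this is a contradiction.

(iii) Choose $R$ and $a$ whose sides form a tolerant family. Split the variables into parts $V_1,\dots,V_k$ of nearly equal size. For $v\in V_i$, put $\sigma_v^0=a_i$ and $L_v=B_i(R,a)$. Let $\cG_t$ consist of the constraints with relation $R$ whose $i$-th variable lies in $V_i$ for all $i$. We may take $p=\pi(R)k^{-k}/2$.

These constraints are $h$-repairable with $h=kq$. Indeed, root a tree of them at a variable with a prescribed value from its list. Assign values away from the root so that a variable of $V_i$ at depth $j$ receives a value in $D_i^{\max\{h-j,0\}}$. Below a variable of depth less than $h$, Definition~\ref{def:box} supplies a suitable tuple. Below any other variable, use $a$.

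Proposition~\ref{prop:lower} now gives
\[
\alpha_\ell\ge\frac{(1-p/2)^{-(\ell-1)/(2kq+4)}}{16k^2\ell},
\]
which is at least $c\kappa_1^\ell$ for suitable $c>0$ and $\kappa_1>1$. Algorithm~\ref{alg} and Lemma~\ref{lem:repair} run in polynomial time.

For the upper bound, fix an assignment. It gives some value $b$ to at least $n/q$ variables, and some relation omits $(b,\dots,b)$. So for large $n$ it violates a random constraint with probability at least $\rho=\frac12q^{-k}\min_R\pi(R)$. To be a solution it must satisfy a candidate in every round. Hence $F_m$ is satisfiable with probability at most $q^n(1-\rho^\ell)^m$, and $\alpha_\ell^+\le\rho^{-\ell}\log q$.
\end{proof}

\subsection{Exact limits and examples}
\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(a) Suppose that $1/r<\alpha'<\alpha_\ell^+$, and take $F$ and $\sigma$ from Lemma~\ref{lem:law}. Put $H_v=H(\sigma_v)$. In each constraint, order the variables by increasing $H_v$, and mark $r$ positions that are determined by the preceding ones.

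Given $u>0$, let $Z_v=\sigma_v$ if $H_v\le u$, and let $Z_v$ be constant otherwise. By the chain rule, a marked position holding a variable $v$ with $H_v\le u$ contributes $H_v$ to the total correlation of its constraint. So Proposition~\ref{prop:budget} gives, uniformly in $u$,
\[
\sum_{\text{marked }(e,v):\ H_v\le u}H_v\le\sum_{v:\,H_v\le u}H_v+o(n).
\]
By Lemma~\ref{lem:count}, for each fixed $\eta>0$ at most $n+o(n)$ marked positions have $H_v\ge\eta$.

As $\Gamma$ is not trivial, no family $\{\{b\}\}$ is tolerant. Given a small $\beta>0$, take $\eta$ from Lemma~\ref{lem:law}(c). For each $b$, fewer than $\beta n$ variables have $\pr[\sigma_v=b]>1-\eta$. Since $H_v\ge1-\max_b\pr[\sigma_v=b]$, at most $q\beta n$ variables have $H_v<\eta$. Lemma~\ref{lem:typ} bounds the number of positions that they occupy. Counting all marked positions, we get
\[
r\alpha'\le1+\frac{k(\ell\alpha'+2)}{\log(1/(q\beta))}.
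\]
Letting $\beta\to0$ gives a contradiction.

(b) Assume that the last $r$ coordinates are deleted. Let $a'\in R'$ have full box, and extend it to $a\in R$. Fix a small $\varepsilon>0$. Take disjoint sets $V_1,\dots,V_{k-r}$ of size $\lceil\varepsilon n\rceil$, and split the other variables evenly into $V_{k-r+1},\dots,V_k$. Call the variables in these last $r$ parts \emph{private}. Put $\sigma_v^0=a_i$ on $V_i$, and let all lists be $D$. The family $\{D\}$ is tolerant because all projections are full.

Let $\cG_t$ consist of the constraints with relation $R$ and $i$-th variable in $V_i$ for all $i$, whose private variables lie in no earlier good constraint. Up to density $\alpha=(1-k\varepsilon)/r-\varepsilon$, every private part has at least $\varepsilon n$ unused variables. So we may take $p=\pi(R)\varepsilon^k$.

The good constraints are $(kq+1)$-repairable. From a root that is not private, assign values for $R'$ as in the proof of Theorem~\ref{thm:main}(iii). Then extend each tuple of $R'$ to a tuple of $R$, always extending $a'$ to $a$. No conflict arises, since a private variable lies in at most one good constraint. From a private root, first satisfy its constraint using the prescribed value, and then continue from the non-private variables of that constraint.

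Condition \eqref{eq:cond} holds for large $\ell$, so $\lim_\ell\alpha_\ell\ge\alpha$. Now let $\varepsilon\to0$.

(c) Let $D=\{0,\dots,q-1\}$. For $b=1,\dots,q-1$, let
\[
E_b=\{(x,y):\ x=b\iff y=b\},\qquad N_b=D^2\setminus E_b.
\]
Let $\Gamma$ consist of these relations, with $\pi$ uniform. All projections are full, so $\Gamma$ is not degenerate. Every side $L$ of a box of $E_b$ or $N_b$ is $\{b\}$ or $D\setminus\{b\}$, and in both cases $N_b\cap L^2=\emptyset$. Hence $\Gamma$ is rigid.

Let $\sigma^0\equiv0$, let all lists be $D$, and fix a set $V$ of $\lceil\varepsilon n\rceil$ variables. Let $\cG_t$ consist of the constraints $E_b(u,v)$ such that $v\in V$, $u\notin V$, and $u$ lies in no earlier good constraint with the same relation $E_b$. Up to density $(q-1)(1-2\varepsilon)$, some $b$ has been used at most $(1-2\varepsilon)n$ times. So we may take $p=\varepsilon^2/(4q)$.

For each $b$, the good $E_b$-constraints form stars. To give a variable of a tree the value $b\ne0$, give this value to its whole $E_b$-star in the tree and keep $0$ elsewhere. This satisfies every constraint of the tree, so the good constraints are $2$-repairable. Apply Proposition~\ref{prop:lower}, let $\ell\to\infty$, and then let $\varepsilon\to0$.
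\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
None of the languages is trivial. Suppose that a Boolean relation contains all tuples of weights $j$ and $j+1$, where $j$ is less than its arity. Then a tuple of weight $j$ has full box: each zero can change alone, and each one can then change together with a zero. This covers the first row of the table, where all projections are full.

For $H$-colouring, take an edge in a non-bipartite component $C$ of $H$. Any two vertices of $C$ are joined by walks of both parities, so the box is $C\times C$. The family $\{C\}$ is tolerant.

In the remaining rows all projections are full. The relations in the third and fourth rows are locked. Deleting one coordinate leaves either the full relation or all tuples of weights $j-1$ and $j$. A coset of a code of codimension $r$ is $r$-determined, and its projection to an information set is the full relation. Theorem~\ref{thm:limit}(a),(b) gives the limits, and Theorem~\ref{thm:main} then shows that these languages are rigid.
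\end{proof}

\begin{remark}[Offline choice]\label{rem:off}\upshape
For $3$-XORSAT, let $N$ count the assignments that satisfy some candidate in each of $\floor{\alpha n}$ rounds. Two assignments that agree on $(1+x)n/2$ variables both violate a random equation with probability $(1+y)/4$, where $y=x^3+O(|x|/n)$. By convexity, $(1+y)^\ell-1\le(2^\ell-1)|y|$. Hence, with $x$ the mean of $n$ independent uniform signs,
\[
\frac{\ex N^2}{(\ex N)^2}=\ex\Bigl(1+\frac{(1+y)^\ell-1}{(2^\ell-1)^2}\Bigr)^{\floor{\alpha n}}\le\ex\exp\Bigl(\frac{\alpha n|x|^3}{2^\ell-1}+O(|x|)\Bigr).
\]
The last integrand tends to $1$ in probability. If $\alpha<(2^\ell-1)/2$, it is uniformly integrable, because $|x|^3\le x^2$ and $\pr[\sqrt n|x|>t]\le2e^{-t^2/2}$. So $N>0$ w.h.p., and a satisfiable selection exists.
\end{remark}

\subsection{The blind rule}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
Call a component a \emph{block} if it is an isolated variable or a single constraint. The \emph{type} of a block is ``variable'' or the relation of its constraint. There is $\rho>0$ such that, for $\alpha n/2\le m\le\alpha n$, the instance $F'_m$ w.h.p.\ has at least $\rho n$ blocks of each type. Indeed, the expected numbers are asymptotic to $ne^{-km/n}$ and $m\pi(R)e^{-k^2m/n}$, and they are concentrated by the bounded differences inequality.

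Put $\theta=(\rho/2)^k/2$ and $K=1+\theta/4$. Choose $0<\varepsilon<\min\{\alpha/2,\rho/(2k)\}$ so small that
\[
\Bigl(\frac{\rho+k\varepsilon}{\rho-k\varepsilon}\Bigr)^k<K.
\]
Let $\gamma=\theta\varepsilon/4$ and $m=\floor{(\alpha+\gamma)n}-\floor{\varepsilon n}$.

In the first $m$ rounds the rule takes the first candidate. Afterwards it takes the second candidate if all its variables are currently isolated. Otherwise it takes the first, and we call the round \emph{ordinary}. The constraint added in an ordinary round is a random constraint, independent of the past. W.h.p.\ at least $\rho n/2$ variables stay isolated throughout the last $\floor{\varepsilon n}$ rounds. So w.h.p.\ at most $(1-\theta)\varepsilon n$ of these rounds are ordinary.

We couple $F$ with $F'$, starting from $F_m=F'_m$, which we may assume has $\rho n$ blocks of each type. Each later constraint of $F'$ will be either accepted or ignored. Let $F''$ consist of $F'_m$ and the accepted constraints. A block of $F$ is \emph{fresh} if no ordinary round has touched it. A block of $F''$ is fresh if no accepted constraint has touched it. The rest of each instance is its \emph{active part}. We maintain an isomorphism between the two active parts. A round that is not ordinary turns $k$ fresh variables into a fresh constraint, so it leaves the active part unchanged.

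Consider an ordinary round. The \emph{pattern} of a new constraint records:
\begin{itemize}
\item its relation;
\item for each position, either the active variable there, or the type of the fresh block and the place within that block;
\item which positions fall in the same fresh block.
\end{itemize}
Suppose a pattern has relation $R$ and uses $j_\tau$ fresh blocks of type $\tau$. Its probability is $\pi(R)\prod_\tau(n_\tau)_{j_\tau}/(n)_k$, where $n_\tau$ is the current number of fresh blocks of that type. In both instances, $n_\tau$ stays within $k\varepsilon n$ of the same initial value, which is at least $\rho n$. So for large $n$, the pattern laws $P$ for $F$ and $P''$ for $F''$ satisfy $P\le KP''$.

Reveal new constraints of $F'$ until one is accepted, accepting a constraint of pattern $z$ with probability $P(z)/(KP''(z))$. Each trial succeeds with probability exactly $1/K$, and the accepted pattern has law $P$. Add to $F$ a uniformly chosen constraint with that pattern. This gives $F$ the correct law, and the isomorphism of the active parts extends.

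By the law of large numbers, w.h.p.\ the total number of constraints of $F'$ used is at most
\[
m+K(1-\theta)\varepsilon n+o(n)\le(\alpha-2\gamma)n+o(n).
\]
In that case the active part of $F_{\floor{(\alpha+\gamma)n}}$ is isomorphic to a subinstance of $F'_{\floor{(\alpha-\gamma)n}}$. Its other components are blocks, which are satisfiable. This proves the inequality. The remaining claims follow by taking $\alpha=\alpha_1$.
\end{proof}

\section{Discussions and open problems}\label{sec:open}
An online rule must keep almost every variable able to change, because it cannot predict which changes later rounds will demand. In a flexible language, some constraints leave enough room for this and can be added in great numbers. In a rigid language, almost every constraint uses up a fixed share of the freedom available at some scale. Three quantitative questions remain open.

\subsection*{(i)} Can $4(q-1)$ in Theorem~\ref{thm:main} be replaced by $q-1$? By Theorem~\ref{thm:limit}(c) this would be best possible. It would mean that no rigid Boolean problem goes beyond one constraint per variable.

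\subsection*{(ii)} For a flexible language, does $\alpha_\ell^{1/\ell}$ converge, and to what? Our constants $\kappa_1$ and $\kappa_2$ are far apart. Graph $3$-colouring is a natural first case.

\subsection*{(iii)} How fast must $\ell$ grow with $n$ before a rigid language reaches arbitrarily large constant densities? It is enough to take $\ell=C\log n$ with $C$ large, since a suitable fixed assignment then w.h.p.\ satisfies a candidate in every round. Our upper bound treats fixed $\ell$ only.

\begin{thebibliography}{99}
\bibitem{BS} \'A. Backhausz and B. Szegedy, On large-girth regular graphs and random processes on trees, \emph{Random Structures Algorithms} 53 (2018); arXiv:1406.4420.
\bibitem{BF} T. Bohman and A. Frieze, Avoiding a giant component, \emph{Random Structures Algorithms} 19 (2001), 75--85.
\bibitem{BFW} T. Bohman, A. Frieze and N. Wormald, Avoidance of a giant component in half the edge set of a random graph, \emph{Random Structures Algorithms} 25 (2004), 432--449.
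\bibitem{Bow} L. Bowen, The ergodic theory of free group actions: entropy and the $f$-invariant, \emph{Groups Geom. Dyn.} 4 (2010).
\bibitem{Car} G. Carenini, \emph{Electronic Colloquium on Computational Complexity}, Report TR26-229 (2026).
\bibitem{Cha} A. Chatterjee, Symmetric rule-based Achlioptas processes for random $k$-SAT, arXiv:2510.07870 (2025).
\bibitem{CR} V. Chv\'atal and B. Reed, Mick gets some (the odds are on his side), \emph{Proc. 33rd FOCS} (1992), 620--627.
\bibitem{CT} T. Cover and J. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{DDHM} V. Dani, J. D\'iaz, T. Hayes and C. Moore, The power of choice for random satisfiability, \emph{Proc. APPROX-RANDOM} (2013), 484--496.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, On the evolution of random graphs, \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} 5 (1960), 17--61.
\bibitem{Goe} A. Goerdt, A threshold for unsatisfiability, \emph{J. Comput. System Sci.} 53 (1996), 469--486.
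\bibitem{Luc} T. {\L}uczak, A note on the sharp concentration of the chromatic number of random graphs, \emph{Combinatorica} 11 (1991).
\bibitem{Mol} M. Molloy, Models for random constraint satisfaction problems, \emph{SIAM J. Comput.} 32 (2003).
\bibitem{Mon} A. Montanari, Estimating random variables from random sparse observations, \emph{European Trans. Telecommun.} 19 (2008).
\bibitem{Par} G. Parisi, On local equilibrium equations for clustering states, arXiv:cs/0212047 (2002).
\bibitem{Per} W. Perkins, Random $k$-SAT and the power of two choices, \emph{Random Structures Algorithms} 47 (2015), 163--173; arXiv:1209.5313.
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{Proc. 23rd SODA} (2012).
\bibitem{SV} A. Sinclair and D. Vilenchik, Delaying satisfiability for random 2SAT, \emph{Random Structures Algorithms} 43 (2013), 251--263.
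\bibitem{SW} J. Spencer and N. Wormald, Birth control for giants, \emph{Combinatorica} 27 (2007), 587--628.
\bibitem{ZM} L. Zdeborov\'a and M. M\'ezard, Locked constraint satisfaction problems, \emph{Phys. Rev. Lett.} 101 (2008); arXiv:0803.2955.
\end{thebibliography}

\end{document}
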